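\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\def\opt{{\mathrm{O}\textsc{pt}}}
\def\vin{{\mathrm{in}}}
\def\vout{{\mathrm{out}}}
\def\src{{\mathsf{s}}}
\def\snk{{\mathsf{t}}}
\def\sweep{{\mathrm{sweep}}}
\allowdisplaybreaks

\begin{document}

\title{On the Limits of Symmetry as a Substitute for Fairness\\ in Best Response Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fanelli, Moscardelli and Skopalik showed that symmetric linear congestion games with $n$ unweighted players do not need a fair schedule: after $O(\log\log n)$ rounds in which everybody best responds at least once, the social cost is within a constant factor of the optimum. We determine how far this theorem extends. For weighted players and polynomial delays of fixed degree $d$ with nonnegative coefficients, we prove that the worst-case approximation ratio in symmetric games is $\Theta((\log n/\log\log n)^d)$. The upper bound holds after $O(\log\log n)$ rounds. The lower bound persists for $2^{\Omega(n)}$ rounds, on an acyclic single-commodity network of polynomial size, with rounds of at most $1.01n$ turns and a unique best response at every turn. We also obtain the tight dependence on the number of distinct weights and on the ratio between the largest and the smallest weight. Finally, we show that $\Omega(\log\log n)$ rounds can be necessary for a constant ratio in symmetric unweighted linear games, even in round-robin order.
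\end{abstract}

\centerline{{\bf Keywords}: Weighted Congestion Games, Symmetric Games, Best Response Dynamics.}

\section{Introduction}

In a weighted congestion game, each of $n$ players places her weight on a set of resources and pays the sum of their delays, which grow with the load. The game is symmetric if the same sets are available to everybody. The standard example is routing unsplittable demands from a common source to a common sink. We study the social cost of the states that such players reach by best responses, when the only guarantee on the schedule is that it consists of rounds in which everybody gets at least one turn.

{\bf Related work.}
For polynomial delays of fixed degree, every pure Nash equilibrium is within a constant factor of the optimum, with or without weights \cite{ADGMS,AAE,CK}. Best responses, however, may need exponential time to reach an equilibrium \cite{ARV,FPT}, and with weights and quadratic delays they may cycle \cite{GMV}. This has motivated the study of how quickly they reach states with a constant approximation ratio.

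The answer depends on the schedule. Suppose that each player has at most $\beta$ turns per round. For constant $\beta$, Fanelli, Flammini and Moscardelli \cite{FFM} proved that $\Theta(\log\log n)$ rounds are sufficient and, in asymmetric games, necessary for unweighted players and linear delays. Fanelli and Moscardelli \cite{FM} obtained a constant ratio also for weighted players and polynomial delays, after a number of rounds doubly logarithmic in the total weight. For large $\beta$, Awerbuch et al.\ \cite{AAEMS} constructed asymmetric linear games with ratio $\Omega(\sqrt n/\log n)$ after exponentially many steps. Fanelli, Moscardelli and Skopalik \cite{FMS} connected the two regimes in unweighted linear games, with an upper bound of $O(\beta)$ and a lower bound of $\Omega(\beta^{1-\epsilon})$.

The last paper also found a way around fairness. By its Theorem~3, in a \emph{symmetric} unweighted linear game, $O(\log\log n)$ rounds give a constant ratio whatever the value of $\beta$. Fairness and symmetry are therefore two separate sufficient conditions for efficiency. The first survives the introduction of weights \cite{FM}. For the second, we know of no earlier upper bound for arbitrary schedules and of no superconstant lower bound on the ratio that they can sustain.

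{\bf Our Contribution.}
We show that the symmetric theorem of \cite{FMS} fails for weighted players, and we determine by how much. Fix the degree $d\ge1$ of the delays. Consider symmetric games with $n$ players and at most $K$ distinct weights, all within a factor $W$ of each other. Up to factors depending only on $d$, the worst ratio that best response dynamics can sustain is $\kappa^d$, where
\[
\kappa=\Theta\left(\min\left\{K,\ \frac{\log W}{\log\log W},\ \frac{\log n}{\log\log n}\right\}\right)
\]
for $n,W\ge4$. Every dynamics has ratio $O(\kappa^d)$ from round $O(\log\log n)$ onwards, even if it cycles (Theorem~\ref{ub}). Our main result is a matching lower bound that lasts for $2^{\Omega(n)}$ rounds (Theorem~\ref{lb}). It holds in single-commodity networks, repeats the same order of at most $1.01n$ turns in every round, and involves no ties. In particular, for linear delays and unrestricted weights the answer is $\Theta(\log n/\log\log n)$. Moreover, any unbounded $\beta$ allows an unbounded ratio (Corollary~\ref{cor}), so the need for fairness that \cite{FMS} found in asymmetric games reappears in symmetric weighted ones.

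We then return to the exact setting of the symmetric theorem of \cite{FMS} and prove that its number of rounds is optimal up to a constant factor (Theorem~\ref{rounds}).

Several ingredients have precedents. Our upper bound extends the averaging argument of \cite{FMS}. The lower bound takes from that paper the idea of levels of players that block the optimal strategies of the next level, driven by an exponentially long auxiliary dynamics (there adapted from \cite{SV}). Private resources that assign roles in a symmetric game appear in \cite{FPT}, grids that encode pairwise interactions in a network appear in \cite{ARV}, and exponentially long improving sequences on a chain of pairwise interactions appear in \cite{KCJ}. The usual way to make a game symmetric gives the private resources huge delays, which destroys any lower bound on the ratio. For unweighted players this loss is unavoidable, by \cite{FMS}. Our main task is to use weights to separate the roles while changing the optimum by only a constant factor.

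Section~\ref{sec:model} gives the definitions. Section~\ref{sec:weights} treats weighted games and Section~\ref{sec:unweighted} unweighted ones. Section~\ref{sec:conclusion} lists some open questions.

\section{Model and Definitions}\label{sec:model}

A \emph{symmetric weighted congestion game} has players $1,\dots,n$, where $n\ge2$, with weights $w_i>0$. It has a finite set $E$ of resources and a common strategy set $\Sigma\subseteq 2^E$. The delay $f_e$ of resource $e$ is a polynomial of degree at most $d$ with nonnegative coefficients. Hence $f_e(\theta x)\le\theta^df_e(x)$ for $\theta\ge1$. The game is \emph{linear} if $d=1$ and \emph{unweighted} if all weights are $1$. It is a \emph{single-commodity} game if $\Sigma$ is the set of all paths from $\src$ to $\snk$ in a directed multigraph with edge set $E$. Throughout, $d\ge1$ is fixed, hidden constants may depend on $d$, and $\log$ is to base $2$.

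In a state $S=(s_1,\dots,s_n)$, the load of $e$ is $x_e(S)=\sum_{i:e\in s_i}w_i$ and the cost of player $i$ is $c_i(S)=\sum_{e\in s_i}f_e(x_e(S))$. The social cost is
\[
C(S)=\sum_i w_ic_i(S)=\sum_e x_e(S)f_e(x_e(S)).
\]
We let $S^*=(s_1^*,\dots,s_n^*)$ minimize $C$ and assume that $\opt=C(S^*)>0$. The \emph{approximation ratio} of $S$ is $C(S)/\opt$.

In a \emph{turn}, one player adopts a \emph{best response}, that is, a strategy of minimum cost given the strategies of the others. As in \cite{FMS}, she keeps her strategy if it is already a best response. A \emph{best response dynamics} is a sequence of turns. A round is formalized as a \emph{$T$-covering}: a sequence of $T$ consecutive turns that includes every player. We use the two conditions of \cite{FMS}.

\begin{definition}[Liveness and Fairness]
A dynamics satisfies the \emph{$T$-Minimum Liveness Condition} if it is a concatenation of $T$-coverings. It satisfies the \emph{$(T,\beta)$-Fairness Condition} if, in addition, no player has more than $\beta$ turns in any of these coverings.
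\end{definition}

\begin{definition}[$(n,W,K)$-Games]
An \emph{$(n,W,K)$-game} is a symmetric weighted congestion game with $n$ players, at most $K$ distinct weights, and $\max_iw_i\le W\min_iw_i$. Let $U=\min\{n,W\}$ and let $r$ be the least integer $r\ge2$ with $r^{r-1}>U$. We set $\kappa=\min\{K,r\}$.
\end{definition}

Note that $r=\Theta(\log U/\log\log U)$ for $U\ge4$.

\section{The Impact of Weights}\label{sec:weights}

We prove the bound $O(\kappa^d)$ in Subsection~\ref{subub} and construct the matching example in Subsection~\ref{sublb}.

\subsection{Upper bound}\label{subub}

In a symmetric game a player may copy the optimal strategy of anybody else. With weights, this is useful only if the other player is not much lighter. Lemma~\ref{groups} divides the players into $\kappa$ groups and specifies whom each group copies. Lemmata~\ref{immediate} and~\ref{average} then bound the cost of a state in terms of the costs of recent states. No potential function is used. We write $w(G)$ for the total weight of a set $G$ of players and $w_{\max}$ for the largest weight.

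\begin{lemma}\label{groups}
The players of an $(n,W,K)$-game can be partitioned into at most $\kappa$ groups, and each group $G$ can be given a set $G'$ of players, such that (i) $w(G)\le w(G')$, (ii) $w_i\le\kappa w_j$ for all $i\in G$ and $j\in G'$, and (iii) each player lies in $G'$ for at most two groups $G$.
\end{lemma}

\begin{proof}
If $\kappa=K$, group the players by weight and let $G'=G$. Otherwise $\kappa^{\kappa-1}>U$. For $g=1,\dots,\kappa-1$, the players with weight in $(w_{\max}\kappa^{-g},w_{\max}\kappa^{1-g}]$, if there are any, form a group with $G'=G$. Any remaining player has weight less than $w_{\max}/U$. If there is one, then $W>U$, so $U=n$ and the remaining players weigh less than $w_{\max}$ in total. They form the last group, for which $G'$ consists of one heaviest player.
\qed
\end{proof}

Consider a state $S$ of a dynamics, reached after every player has had a turn. Let $\hat c_i$ be the cost of player $i$ immediately after her most recent turn, and let $\Gamma=\sum_iw_i\hat c_i$.

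\begin{lemma}\label{immediate}
$C(S)\le(d+1)\Gamma$ and $\Gamma\le n^{d+1}\opt$.
\end{lemma}

\begin{proof}
Order the users of a resource $e$ in $S$ by their most recent turns. Immediately after that turn, each of them saw on $e$ at least her own weight plus the weights of her predecessors. So $e$ contributes to $\Gamma$ at least
\[
\int_0^{x_e(S)}f_e(x)\,dx\ \ge\ \frac{x_e(S)f_e(x_e(S))}{d+1}.
\]
For the second claim, let $j$ be a heaviest player. No load exceeds $nw_j$, and everybody may choose $s_j^*$. Hence $\hat c_i\le n^dc_j(S^*)\le n^d\opt/w_j$ for all $i$.
\qed
\end{proof}

\begin{lemma}\label{average}
Suppose that, for every player, the state just before her most recent turn has social cost at most $M$. Then $\Gamma\le2^d(\kappa M/\theta+2\theta^d\opt)$ for every $\theta\ge\kappa$.
\end{lemma}

\begin{proof}
For every delay function $f$ and all $x,y\ge0$,
\begin{equation}\label{split}
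yf(x+\theta y)\le2^d\left(\frac{xf(x)}{\theta}+\theta^dyf(y)\right).
\end{equation}
Indeed, the left side is at most $(x/\theta)f(2x)$ if $\theta y\le x$, and at most $yf(2\theta y)$ otherwise.

Fix a group $G$ and a player $i\in G$. Let $x_e$ be the load of $e$ just before her most recent turn, and let $y_e$ be the load that $G'$ places on $e$ in $S^*$. For $j\in G'$ and $e\in s_j^*$, property (ii) gives $w_i\le\theta y_e$. Therefore $\hat c_i\le\sum_{e\in s_j^*}f_e(x_e+\theta y_e)$. Multiplying by $w_j$, summing over $j\in G'$ and applying (\ref{split}), we get
\[
w(G')\,\hat c_i\le\sum_ey_ef_e(x_e+\theta y_e)\le2^d\Big(\frac M\theta+\theta^d\sum_{j\in G'}w_jc_j(S^*)\Big).
\]
By (i), the right side also bounds $\sum_{i\in G}w_i\hat c_i$. Sum over the groups and use (iii).
\qed
\end{proof}

\begin{theorem}\label{ub}
Consider an $(n,W,K)$-game and a best response dynamics that satisfies the $T$-Minimum Liveness Condition and starts from any state. Every state after the first $O(T\log\log(n+2))$ turns has approximation ratio $O(\kappa^d)$.
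\end{theorem}

\begin{proof}
Let $M_p$ be the largest social cost in the $p$-th covering, including its initial and final states. Put $\mu_p=\max\{1,M_p/(\kappa^d\opt)\}$ and $D=3(d+1)2^d$.

Let $p\ge2$ and $\mu=\max\{\mu_{p-1},\mu_p\}$. At any state of covering $p$, the most recent turn of every player lies in covering $p-1$ or $p$. Lemmata~\ref{immediate} and~\ref{average}, with $M=\mu\kappa^d\opt$ and $\theta=\kappa\mu^{1/(d+1)}$, give $\mu_p\le D\mu^{d/(d+1)}$. Thus $\nu_p=\max\{1,\mu_p/D^{d+1}\}$ satisfies
\[
\nu_p\le\max\{\nu_{p-1},\nu_p\}^{d/(d+1)}.
\]
If the maximum is $\nu_p$, this forces $\nu_p=1$. In either case $\nu_p\le\nu_{p-1}^{d/(d+1)}$.

By Lemma~\ref{immediate}, $\nu_2\le n^{d+1}$. For every $p\ge2+(d+1)\ln((d+1)\log n)$ we therefore have $\nu_p\le2$, that is, $M_p\le2D^{d+1}\kappa^d\opt$.
\qed
\end{proof}

\subsection{Lower bound}\label{sublb}

\begin{theorem}\label{lb}
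Let $n,W,K$ be such that $\kappa$ exceeds a suitable constant depending on $d$. There are a single-commodity $(n,W,K)$-game on an acyclic network of description size polynomial in $n$, an initial state, and a sequence $\pi$ of $T\le1.01n$ players with the following properties.
\begin{itemize}
\item[(i)] Every player occurs in $\pi$ at least once and at most $\beta=2^{O(\log^2\kappa)}$ times.
\item[(ii)] If the turns follow $\pi$, repeated $\lfloor2^{n/2}\rfloor$ times, then the best response is unique at every turn and every state has approximation ratio $\Omega(\kappa^d)$.
\end{itemize}
\end{theorem}

The construction has $\Theta(\kappa)$ weight classes, arranged in levels and contributing equally to the cost of a good state. In that state each class uses its own subnetwork, called its \emph{home}. Constant delays keep light players away from the edges meant for heavier ones, and steep delays keep heavy players away from the edges meant for lighter ones. In the dynamics, a class of level $j$ gets its turns only while all of level $j-1$ occupies its home. This multiplies the loads there by $2^j$, so the class accepts a cost $2^{dj}$ times larger than necessary. Level $j$ has $\Theta(2^j)$ classes, and together they can then afford to occupy any one home of level $j+1$. A binary counter of negligible cost tells them which home to occupy.

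We first define the players, the schedule and the network. Lemmata~\ref{confine}--\ref{clock} then identify the best responses.

\paragraph{The players.}
For an integer $L\ge1$ put
\[
B=2^{dL+3},\qquad q_j=2^{d+4+j}\quad(0\le j\le L),\qquad k=q_0+\dots+q_L.
\]
Choose the largest $L$ with $k+1\le K$ and $B^{6k}\le U$. It exists when $\kappa$ is large enough. Since $k=\Theta(2^L)$ and $\log B^{6k}=\Theta(L2^L)$, we have $2^L=\Theta(\kappa)$. Note that $B\ge16$ and $k\ge96$.

There are $k$ \emph{main classes}, numbered $1,\dots,k$. The first $q_0$ form level $0$, the next $q_1$ form level $1$, and so on. There is also a \emph{clock class}, which has number $2k$. The players of class $\alpha$ have weight $\omega_\alpha=B^{-2\alpha}$. So there are $k+1\le K$ distinct weights, within a factor $B^{4k}\le W$. We use two cost scales for each class:
\[
\lambda_\alpha=B^{-\alpha},\qquad
\Lambda_\alpha=\begin{cases}2^{dj}\lambda_\alpha&\text{if $\alpha$ is a main class of level $j$,}\\ \lambda_\alpha&\text{if $\alpha=2k$.}\end{cases}
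\]
Let $A=\lfloor n/B^{6k}\rfloor\ge1$. Main class $\alpha$ has $n_\alpha=AB^{3\alpha}$ players, so that
\begin{equation}\label{mass}
n_\alpha\omega_\alpha\lambda_\alpha=A.
\end{equation}
We number the main players in nondecreasing order of class. There are $n'\le2nB^{-3k}$ of them. The other $m+1=n-n'$ players $z_0,\dots,z_m$ form the clock class.

\paragraph{The schedule.}
The \emph{positions} of a player of level $j<L$ are the classes of level $j+1$. A player of level $L$ has a single position $*$. The following recursive procedure outputs a list of pairs, each consisting of a class and a position.
\begin{quote}
$\sweep(j,\tau)$: for each class $\alpha$ of level $j$ in increasing order, first run $\sweep(j-1,\alpha)$ if $j>0$, and then output $(\alpha,\tau)$.
\end{quote}
Let $(\alpha_1,\tau_1),\dots,(\alpha_{N_0},\tau_{N_0})$ be the output of $\sweep(L,*)$. Every main class occurs in it, and $N_0=\sum_{j=0}^L\prod_{i=j}^Lq_i\le2\prod_iq_i$. Let $N=2^b$ be the least power of two greater than $N_0$. Then $N\le4\prod_iq_i$, and hence
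\begin{equation}\label{N}
N\le2^{k+2}\qquad\text{and}\qquad N=2^{O(L^2)}.
\end{equation}

The sequence $\pi$ consists of stages $\rho=1,\dots,N$. Stage $\rho$ begins with a \emph{tick}, which consists of turns of $z_0,z_1,\dots,z_b$ if $\rho<N$, and of $z_0,z_1,\dots,z_m$ if $\rho=N$, in this order. If $\rho\le N_0$, the tick is followed by one turn of every player of class $\alpha_\rho$.

\paragraph{The network.}
A \emph{free} edge has delay $0$. The network has four parts.

\smallskip\noindent
\emph{1. Badges and gates.}
Each player $u$, of class $\alpha$, has two \emph{badges}. These are edges $\src\to\vin(u)$ and $\vout(u)\to\snk$, each with delay $\Lambda_\alpha(1+x/\omega_\alpha)$. Each main class $\alpha$ has $n_\alpha$ parallel edges $\src\to\vin(\alpha)$ and $n_\alpha$ parallel edges $\vout(\alpha)\to\snk$. These are its \emph{gates}, each with delay $\lambda_\alpha(1+x/\omega_\alpha)$. No other edge is incident to $\src$ or $\snk$.

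\smallskip\noindent
\emph{2. Homes.}
The home of main class $\alpha$ leads from $\vin(\alpha)$ to $\vout(\alpha)$. At level $0$ it is one edge with constant delay $5\lambda_\alpha$. At level $j\ge1$ it is a series composition of \emph{blocks} $(\alpha,p)$, one for each player $p$ of level $j-1$, in increasing order of $p$.

Let $\alpha'$ be the class of $p$. Block $(\alpha,p)$ has an entry vertex, an exit vertex, and $2^jn_\alpha\omega_\alpha/\omega_{\alpha'}$ vertex-disjoint edges called \emph{bars}, each with delay
\begin{equation}\label{bar}
\frac{5\Lambda_\alpha}{q_{j-1}n_{\alpha'}}\left(\frac{x}{\omega_{\alpha'}}\right)^d.
\end{equation}
The number of bars is an integer. It divides $n_\alpha$, because $\omega_{\alpha'}/\omega_\alpha$ is a multiple of $B^2$ and hence of $2^j$. The factors $5\Lambda_\alpha/(q_{j-1}n_{\alpha'})$ sum to $5\Lambda_\alpha$ over the blocks of the home.

Free edges lead from the entry to the tail of every bar, and from the head of every bar to the exit. Further free edges lead from the head of each bar to the tail of the next, and from the head of the last bar to $\vout(p)$. Thus class $\alpha$ can use the bars in parallel, and $p$ can use them in series. If $p$ traverses all of them alone, then by (\ref{mass}) she pays
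\begin{equation}\label{traverse}
\frac{2^jn_\alpha\omega_\alpha}{\omega_{\alpha'}}\cdot\frac{5\cdot2^{dj}\lambda_\alpha}{q_{j-1}n_{\alpha'}}
=\frac{5\cdot2^{(d+1)j}}{2^{d+3+j}}\,\lambda_{\alpha'}=\frac58\Lambda_{\alpha'}.
\end{equation}
This does not depend on $\alpha$. Each player $u$ of level $L$ has a free edge $\vin(u)\to\vout(u)$.

\smallskip
The last two parts consist of grids. Let $Q=2N$. Let $Z$ be the number of pairs $(u,\tau)$, where $u$ is a main player of level less than $L$ and $\tau$ is one of her positions. Put
\[
H=\frac{\lambda_{2k}}{8(2Q+Z)},\qquad\eta=\frac{H}{3^{m+4}},\qquad\varepsilon=\frac{\eta}{3Z}.
\]
A \emph{grid} is a rectangular array of vertex-disjoint edges called \emph{cells}. Free edges lead from the head of each cell to the tails of the cells immediately to its right and immediately below it. An edge \emph{to} a row or column ends at the tail of its first cell. An edge \emph{from} a row or column starts at the head of its last cell. Each column has an owner, and each cell has a \emph{penalty} $\varphi\in[0,H]$. If the owner of its column has weight $w$, the cell has delay
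\[
H+\varphi\,(x/w-1),
\]
which is linear with nonnegative coefficients. A path that crosses a grid from top to bottom uses at least as many cells as a column, with equality only if it follows one column. The same holds for rows.

\smallskip\noindent
\emph{3. The control grid.}
This grid has rows $0,\dots,N-1$ and one column for each of the $Z$ pairs $(u,\tau)$, owned by $u$. The columns are ordered from left to right by nondecreasing $u$. The cell in row $\rho$ and column $(u,\tau)$ has penalty $\varepsilon$ if $1\le\rho\le N_0$, $u$ belongs to class $\alpha_\rho$, and $\tau\ne\tau_\rho$. All other penalties are $0$. Free edges lead from $\vin(u)$ to column $(u,\tau)$, from this column to the tail of the first bar of block $(\tau,u)$, and from every row to $\vout(z_0)$.

\smallskip\noindent
\emph{4. The counter.}
Define $h$ on the residues modulo $Q$ by $h(0)=2$, $h(1)=1$, $h(2)=0$, and $h=10$ elsewhere. For $0\le i<m$, the grid $X_i$ has rows and columns $0,\dots,Q-1$, and its columns are owned by $z_i$. The cell in column $y$ and row $y'$ has penalty $3^ih(y-2y')\eta$. Free edges lead
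\begin{itemize}
\item from $\vin(z_i)$ to every column of $X_i$, and from every row of $X_i$ to $\vout(z_{i+1})$;
\item from column $y$ of $X_i$ to row $y$ of $X_{i-1}$, for $i\ge1$;
\item from column $y$ of $X_0$ to row $\lfloor y/2\rfloor$ of the control grid.
\end{itemize}
Finally, for each $y$, a \emph{toll edge} with constant delay $3^mh(y)\eta$ leads from $\vin(z_m)$ to row $y$ of $X_{m-1}$.

\smallskip
Grids and homes are acyclic, and all other edges respect the order $\src$, the $\vin$-vertices, $X_{m-1},\dots,X_0$, the control grid, the homes, the $\vout$-vertices, $\snk$. So the network is acyclic. Since $Q\le n$, $Z\le n^2$, and a block of home $\alpha$ has at most $n_\alpha$ bars, there are $O(n^3)$ edges. All coefficients are rationals with $O(n)$ bits.

\paragraph{The best responses.}
The \emph{intended paths} of a player start and end with her own badges. In between they run as follows.
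\begin{itemize}
\item A player $u$ of level less than $L$ \emph{in position $\tau$} follows column $(u,\tau)$ and then all bars of block $(\tau,u)$. A player of level $L$ in position $*$ takes her free edge.
\item A clock player $z_i$ \emph{with value $y$} follows column $y$ of $X_i$, or the toll edge for $y$ if $i=m$. She then follows row $y$ of $X_{i-1}$, or row $\lfloor y/2\rfloor$ of the control grid if $i=0$.
\end{itemize}
A state is \emph{regular} if everybody uses an intended path.

\begin{lemma}\label{confine}
Let $u$ be a player of class $\alpha$ in a regular state. Each of her intended paths costs her less than $5\Lambda_\alpha$. Every path that costs her less than $5\Lambda_\alpha$ uses either her two badges or two gates of class $\alpha$.
\end{lemma}

\begin{proof}
On an intended path she pays $4\Lambda_\alpha$ for the badges and, by (\ref{traverse}), at most $\frac58\Lambda_\alpha$ for bars. The path has at most $2Q+Z$ cells and toll edges. Each costs at most $2H$, so together they cost at most $\lambda_{2k}/4\le\Lambda_\alpha/4$. This proves the first claim.

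Every path begins and ends with a badge or a gate. Such an edge of a class $\alpha'\ne\alpha$ costs $u$ at least
\[
\lambda_{\alpha'}\left(1+\frac{\omega_\alpha}{\omega_{\alpha'}}\right)=\lambda_\alpha\left(B^{\alpha-\alpha'}+B^{\alpha'-\alpha}\right)\ge B\lambda_\alpha\ge8\Lambda_\alpha.
\]
So we may assume that both end edges belong to class $\alpha$.

They cannot be one gate and one badge. The clock class has no gates, so let $\alpha$ be a main class of level $j$. The only badges reachable from $\vin(\alpha)$ belong to level $j-1$. From $\vin(v)$, with $v$ in class $\alpha$, one can reach only control columns of players $v'\ge v$, and therefore only homes of levels greater than $j$.

Finally, if the end edges are badges and one of them belongs to another player, then that player is using it. The two edges then cost at least $3\Lambda_\alpha+2\Lambda_\alpha$.
\qed
\end{proof}

\begin{lemma}\label{main}
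Let $1\le\rho\le N_0$ and let $j$ be the level of $\alpha_\rho$. Consider a regular state in which $z_0$ uses row $\rho$ of the control grid and, if $j\ge1$, all players of level $j-1$ are in position $\alpha_\rho$. Then position $\tau_\rho$ is the unique best response of every player $u$ of class $\alpha_\rho$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_\rho$. A path through two gates of class $\alpha$ crosses its home. For $j=0$ this costs $5\lambda_\alpha=5\Lambda_\alpha$. For $j\ge1$ the path contains a bar of every block $(\alpha,p)$, and that bar carries $p$. By (\ref{bar}), the cost is again at least $5\Lambda_\alpha$. By Lemma~\ref{confine}, a best response therefore passes through $\vin(u)$ and $\vout(u)$. If $j=L$, there is only one such path.

Let $j<L$. The path enters the control grid at a column of $u$. If it leaves at the end of a row, it can reach only $\vout(z_0)$. If it leaves from a column $(v,\tau)$ with $v>u$, it can reach only $\vout(\tau)$ and vertices $\vout(v')$ with $v'\ge v$. So it stays within the columns of $u$ and leaves from some column $(u,\tau)$. It must then traverse all bars of block $(\tau,u)$, since $\vout(u)$ cannot be reached from the exit vertex of the block.

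By (\ref{traverse}), the bars cost the same for all $\tau$. Every cell costs $u$ at least $H$. So the grid costs her at least $NH$, with equality exactly when she follows a single column whose cell in row $\rho$ has penalty $0$. The only such column is $(u,\tau_\rho)$.
\qed
\end{proof}

In a regular state, let $y_i$ be the value of $z_i$ and put $y_{m+1}=0$. The \emph{digits} of the state are $\delta_i=(y_i-2y_{i+1})\bmod Q$, for $0\le i\le m$.

\begin{lemma}\label{clock}
In a regular state with all digits in $\{0,1,2\}$, every clock player has a unique best response, and it is an intended path. Player $z_0$ sets $\delta_0=2$. For $i\ge1$, if $\delta_{i-1}=2$ and $\delta_i\le1$, then $z_i$ \emph{carries}: she sets $\delta_{i-1}=0$ and increases $\delta_i$ by one. Otherwise she keeps her path.
\end{lemma}

\begin{proof}
By Lemma~\ref{confine}, a best response of $z_i$ passes through $\vin(z_i)$ and $\vout(z_i)$. Such a path first crosses $X_i$ from top to bottom, or takes a toll edge if $i=m$. It then crosses the next grid from left to right. Unless it is intended, it has at least one more cell than an intended path.

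A counter cell costs $z_i$ exactly $H$, plus its penalty if another player uses it. A control cell costs $z_0$ between $H-\varepsilon$ and $H+\varepsilon$. Subtract from all costs the badges and $H$ times the number of cells of an intended path. What remains for an intended path, in terms of the resulting digits, is
\begin{equation}\label{digitcost}
3^{i-1}\big(3h(\delta_i)+h(\delta_{i-1})\big)\eta\qquad\text{if }i\ge1,
\end{equation}
and is within $\eta/3$ of $h(\delta_0)\eta$ if $i=0$. In both cases it is less than $H/2$. For any other path at least $H-\eta>H/2$ remains. So best responses are intended paths, and the claim for $z_0$ follows.

Let $i\ge1$. Currently $3h(\delta_i)+h(\delta_{i-1})\le8<10$, so a best response keeps both digits in $\{0,1,2\}$. Adding $a$ to $y_i$ changes $(\delta_i,\delta_{i-1})$ by $(a,-2a)$ modulo $Q$ and changes no other digit. The digit $\delta_i$ forces $a\in\{-2,\dots,2\}$. Since $Q\ge8$, the digit $\delta_{i-1}$ excludes $a=\pm2$. The choice $a=1$ is possible exactly when $\delta_{i-1}=2$ and $\delta_i\le1$, and it decreases (\ref{digitcost}) by $3^{i-1}\eta$. The choice $a=-1$ is possible exactly when $\delta_{i-1}=0$ and $\delta_i\ge1$, and it increases (\ref{digitcost}) by the same amount.
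\qed
\end{proof}

\begin{proof}[of Theorem~\ref{lb}]
Every player occurs in $\pi$ between $1$ and $N$ times. By (\ref{N}), $N=2^{O(\log^2\kappa)}$, which proves (i). From (\ref{N}), $n'\le2nB^{-3k}$ and $n\ge B^{6k}$ we also obtain
\[
T\le n+N(b+1)+Nn'\le1.01n\qquad\text{and}\qquad 2^{n/2}N<2^m.
\]
Start from any regular state in which all clock values are $0$. We show by induction over the turns that all states are regular and all best responses are unique.

Suppose that before a tick $\delta_0=0$ and $\delta_m\cdots\delta_1$ is the binary expansion of the number $v$ of earlier ticks. We have $v+1<2^m$. By Lemma~\ref{clock}, $z_0$ sets $\delta_0=2$, and then $z_1,z_2,\dots$ carry until the lowest zero bit of $v$ has become one. Later players in the tick do not move. In a stage $\rho<N$ we have $v\bmod2^b=\rho-1<2^b-1$, so this bit is among $\delta_1,\dots,\delta_b$ and the turns of $z_0,\dots,z_b$ suffice. Thus after the tick $\delta_0=0$ and the other digits represent $v+1$. Moreover, $y_0\equiv\sum_i2^i\delta_i=2(v+1)\pmod{2N}$. After the tick of a stage $\rho<N$, player $z_0$ therefore uses row $\rho$ of the control grid.

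Now let $\rho\le N_0$ and let $\alpha_\rho$ have level $j$. If $j\ge1$, the pair $(\alpha_\rho,\tau_\rho)$ was output immediately after a call of $\sweep(j-1,\alpha_\rho)$. That call outputs every class of level $j-1$ once, paired with $\alpha_\rho$. By induction, all players of level $j-1$ are now in position $\alpha_\rho$. Lemma~\ref{main} therefore applies at each remaining turn of stage $\rho$, and all players of class $\alpha_\rho$ take position $\tau_\rho$. This completes the induction.

It remains to bound the ratio. In a regular state, each player of a class $\alpha$ of level $L$ pays $4\cdot2^{dL}\lambda_\alpha$. There are $q_L>k/2$ such classes. By (\ref{mass}), the social cost is at least $2\cdot2^{dL}Ak$.

For comparison, leave the clock players on intended paths and route every main class through its home. Give each of its players two gates of her own, and spread the players evenly over the bars of each block, one bar per player. A bar with delay (\ref{bar}) then has load $\omega_{\alpha'}/2^j$. So a player of class $\alpha$ pays $4\lambda_\alpha$ for the gates and $5\lambda_\alpha$ for the home. The clock players contribute at most $5n\omega_{2k}\lambda_{2k}=5nB^{-6k}\le10A$. Hence $\opt\le9Ak+10A\le10Ak$, and every regular state has ratio at least $2^{dL}/5=\Omega(\kappa^d)$.
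\qed
\end{proof}

With $W=K=n$, Theorems~\ref{ub} and~\ref{lb} give the tight bound $\Theta((\log n/\log\log n)^d)$. Smaller values of $K$ show that an arbitrarily slowly growing unfairness already causes inefficiency.

\begin{corollary}\label{cor}
Let $\beta(n)\to\infty$. For all large $n$ there are a weighted single-commodity linear game with $n$ players and a best response dynamics of length $2^{\Omega(n)}$, satisfying the $(T,\beta(n))$-Fairness Condition with $T\le1.01n$, such that the smallest approximation ratio of its states tends to infinity with $n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{lb} with $d=1$, $W=n$, and $K=K(n)$ tending to infinity so slowly that the bound $2^{O(\log^2K)}$ from (i) is at most $\beta(n)$.
\qed
\end{proof}

\section{Unweighted Symmetric Congestion Games}\label{sec:unweighted}

For unweighted players the ratio in the symmetric theorem of \cite{FMS} is constant, and one may ask whether fewer rounds suffice. We show that the $\Omega(\log\log n)$ bound known for asymmetric games \cite{FFM} also holds for symmetric ones. A dynamics is \emph{round-robin} if it repeats one fixed permutation of the players.

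\begin{theorem}\label{rounds}
Let $r\ge1$ be an integer, let $g\ge4r+2$ be a power of two, and let $n=\frac14(8g)^{2^{2r+1}}$. There are a symmetric unweighted linear game with $n$ players and a round-robin best response dynamics in which all states of the first $r$ rounds have approximation ratio at least $g$. In particular, the ratio can be unbounded after $(\frac12-o(1))\log\log n$ rounds.
\end{theorem}

\begin{proof}
Put $P=2r+1$, $g_P=g$, and $g_{p-1}=8g_p^2$ for $p=P,\dots,0$. Then $n=2g_0$, and $\ell_p=g_0/g_p$ is an integer for $p\ge0$. For $0\le p\le P$ and $1\le i\le g_0$, create a resource $b_{p,i}$ with delay $\frac23g_{p-1}x$ and a resource $e_{p,i}$ with delay $x$. The common strategy set consists of
\begin{align*}
\sigma_{p,i}&=\{b_{p,i}\}\cup\{e_{q,i}:0\le q\le p-2\}\cup\{e_{p,j}:j\equiv i \pmod{\ell_p}\},\\
\sigma^*_i&=\{e_{q,i}:0\le q\le P\}.
\end{align*}
Initially, each $\sigma_{0,i}$ and each $\sigma_{1,i}$ is used by one player. In phase $p=2,\dots,P$, for $i=1,\dots,g_0$ in this order, the player on $\sigma_{p-2,i}$ moves to $\sigma_{p,i}$. These $2r$ phases form $r$ round-robin rounds. We check that every move is a strictly improving best response.

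At the $i$-th turn of phase $p$, the other players use $\sigma_{p,j}$ for $j<i$, $\sigma_{p-2,j}$ for $j>i$, and $\sigma_{p-1,j}$ for all $j$. Let $s=\lfloor(g_0-i)/\ell_{p-2}\rfloor<g_{p-2}$ and $t=\lfloor(i-1)/\ell_p\rfloor<g_p$. The loads caused by the other players are as follows.
\begin{itemize}
\item For $q\le p-3$, every $e_{q,j}$ has load at least $1$, with equality for $j=i$.
\item Every $e_{p-2,j}$ has load at least $s$, with equality for $j=i$.
\item Every $e_{p-1,j}$ has load $g_{p-1}$.
\item Every $e_{p,j}$ has load at least $t$, with equality for $j\equiv i\pmod{\ell_p}$.
\end{itemize}
Since $b_{p,i}$ is unused, $\sigma_{p,i}$ is a cheapest strategy among the $\sigma_{p,j}$. Using $2P\le g\le g_p^2$, its cost is
\[
\tfrac23g_{p-1}+2(p-2)+(s+1)+g_p(t+1)\ \le\ \tfrac23g_{p-1}+2g_p^2+s\ <\ g_{p-1}+s.
\]
Every $\sigma^*_j$, and every $\sigma_{p',j}$ with $p'>p$, contains $e_{p-2,j}$ and $e_{p-1,j}$, and so costs more than $g_{p-1}+s$. On $\sigma_{p-1,j}$ the mover would share $b_{p-1,j}$ and pay at least $\frac43g_{p-2}>g_{p-1}+s$. Every $\sigma_{p',j}$ with $p'\le p-2$, including her current strategy, costs at least $\frac23g_{p-3}\ge\frac43g_{p-2}$. So the move is a strictly improving best response.

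Throughout the dynamics every player pays at least $\frac23g_{P-1}=\frac{16}3g^2$. If two players use each $\sigma^*_i$, everybody pays $2(P+1)\le2g$. Hence the ratio is at least $g$. For the last claim, take the least admissible $g$. Then $g\to\infty$ and $\log\log n=(2+o(1))r$ as $r\to\infty$.
\qed
\end{proof}

\section{Conclusion and Extensions}\label{sec:conclusion}

Under arbitrary live schedules, symmetry guarantees a constant ratio on the family of $(n,W,K)$-games exactly when $\min\{n,W,K\}$ is bounded. With unrestricted weights it still guarantees $O((\log n/\log\log n)^d)$, and neither exponentially many further rounds nor a single-commodity network structure improves this order. For equal weights and linear delays, the $O(\log\log n)$ rounds of \cite{FMS} cannot be reduced by more than a constant factor.

Some questions remain open. Our schedule has $\beta=2^{O(\log^2\kappa)}$, and we have not determined the least $\beta$ that allows ratio $\Omega(\kappa^d)$. Our network is not series-parallel, and its delays use constant terms to keep light players away from the edges of heavy ones. We do not know whether the lower bound holds for series-parallel networks, or for delays without constant terms.

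\end{document}
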